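\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\err}{\mathrm{err}}

\title{Generalization Bounds of SGLD for Non-convex Learning:\\
Two Elementary Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Stochastic Gradient Langevin Dynamics (SGLD) admits dimension-free generalization bounds without convexity. Mou, Wang, Zhai and Zheng established two of them through Fokker-Planck equations: a stability bound of order $(k_0+L\sqrt{\beta T_N})/n$, and a PAC-Bayesian bound in which early gradients are discounted.

We give a short, self-contained proof of each. The stability bound follows from one application of the product rule and one Gaussian integral, with large and small steps treated together. The PAC-Bayesian bound follows from a Gaussian change of measure in which each gradient is paired with noise injected at a later time. Neither proof uses a differential equation, a chain rule for divergences, or a logarithmic Sobolev inequality. We retain the original leading constants and decay rates, and allow any data-independent initialization. The original statements need three corrections, two to constants and one to the sub-Gaussian hypothesis. We show by examples that each is necessary.
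\end{abstract}

\section{Introduction}
A model with many parameters may generalize because its training algorithm extracts little information from the sample. Noisy gradient methods are a setting in which this explanation can be proved for non-convex objectives. Given a sample $S=(z_1,\dots,z_n)\sim\cD^n$, consider the objective $\frac1n\sum_i f(w;z_i)+R(w)$ on $\R^d$. SGLD with step sizes $\eta_k>0$ and inverse temperature $\beta$ is the recursion
\begin{equation}\label{sgld}
w_k=w_{k-1}-\eta_k\big(g_k+\nabla R(w_{k-1})\big)+\sqrt{2\eta_k/\beta}\;\xi_k,\qquad k=1,\dots,N,
\end{equation}
where $\xi_k\sim\cN(0,I_d)$ and $g_k=\nabla f(w_{k-1};z_{i_k})$ for a uniform index $i_k$. Performance is measured by a loss $\ell$, possibly different from $f$. We write
\[
\Delta_S(w)=\E_{z\sim\cD}\,\ell(w;z)-\frac1n\sum_{i=1}^n\ell(w;z_i),\qquad
\err(w_N)=\E[\Delta_S(w_N)\mid S],\qquad T_k=\sum_{j\le k}\eta_j .
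\]
The main results of \citet{mou} are the following.

\begin{theorem}[Uniform Stability, Informal]\label{inf1}
If $\ell$ is bounded, each $f(\cdot;z)$ is $L$-Lipschitz, and $\beta\eta_kL^2<1$ for $k>k_0$, then
\[
\E[\err(w_N)]\le O\Big(\frac1n\Big(k_0+L\sqrt{\beta(T_N-T_{k_0})}\Big)\Big).
\]
\end{theorem}

\begin{theorem}[PAC-Bayesian Theory, Informal]
If $\ell$ is sub-Gaussian and $R(w)=\frac\lambda2\|w\|^2$, then with high probability over $S$, up to a confidence term,
\[
\err(w_N)\le O\Bigg(\sqrt{\frac\beta n\sum_{k=1}^N\eta_k e^{-\frac\lambda2(T_N-T_k)}\,\E\big[\|g_k\|^2\mid S\big]}\Bigg).
\]
\end{theorem}

Their formal versions are Theorems 8 and 10 of that paper (we use the numbering of its July 2017 arXiv version). We prove them as Theorems~\ref{stab} and~\ref{pac} below. The two proofs are independent, and each takes about a page.

The printed statements need three corrections. In Theorem 8, the term $2k_0/n$ must be multiplied by the bound on the loss. In Theorem 10, the confidence term needs an absolute constant. Finally, sub-Gaussianity of $\ell(w;z)$ jointly in $(w,z)$ is not enough for Theorem 10, whereas sub-Gaussianity in $z$ for each $w$ is. Appendix~\ref{app} gives a counterexample to each uncorrected version.

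\subsection{Related Work}
Stability arguments for generalization go back to \citet{be}, and were applied to stochastic gradient methods by \citet{hrs}. For SGLD, \citet{mou} interpolate every update by a Fokker-Planck equation and follow the Hellinger distance along it. Their $1/n$ rate needs a second differential inequality, for the fourth moment of a density ratio. Large steps are estimated separately in $L^1$, and a hybrid process joins the two estimates.

\citet{llq} replaced the differential equations by the chain rule for KL divergence and an estimate for Gaussian mixtures. \citet{bclz} shortened this further, and theirs is the simplest earlier proof we know. It passes from the loss to Hellinger distance, then to the KL divergence of the outputs, then to a sum of one-step divergences, and then to a Le Cam type integral. Both papers obtain data-dependent refinements that we do not pursue. Both require every step to be small ($\beta\eta_kL^2\le1/4$ in the latter, with $L$ as in Theorem~\ref{stab}), so the term $k_0/n$ would still need the hybrid argument.

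We keep the integral of \citet{bclz} and the reduction to one mixture component; related Gaussian computations appear in \citet{abadi}. We reach the integral directly, as a Fisher information, which removes the intermediate divergences and the hybrid process. Additivity of Fisher information is classical. \citet{guo} use it for the privacy of noisy SGD, differentiating in the coordinates of a data point. We differentiate in its sampling weight, which is what lets the same formula handle large steps.

The discount in the PAC-Bayesian bound was derived by \citet{mou} from the logarithmic Sobolev inequality, with a moving prior and three cases for $\lambda$. Related time-uniform bounds \citep{ys,dc} also draw on functional inequalities. Our change of measure is the elementary half of the formula of \citet{bd}, as in \citet[Proposition 1]{lehec}. Spreading a shift over later noise is the idea behind privacy amplification by iteration \citep{fmtt} and shifted composition \citep{ac}. \citet{hw} rescale Brownian time in the Bou\'e--Dupuis formula to prove hypercontractivity. We have not seen the time change of Section~\ref{sec:pac} used to discount the gradients of SGLD.

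\subsection{Why Do Elementary Arguments Suffice?}
The density of $w_N$ is complicated, but the density of the whole trajectory is an explicit product. Its logarithmic derivative with respect to the weight of one example is a sum of martingale differences of size $O(1/n)$. The triangle inequality for the first $k_0$ terms and orthogonality for the others give the two parts of the stability bound.

For the PAC-Bayesian bound, hiding a displacement $m$ in Gaussian noise of variance $v$ costs $\|m\|^2/2v$. The usual argument hides each gradient in the noise of its own step. However, the final iterate is a sum, and does not record when each displacement was made. We may therefore give early gradients a larger share of the total noise, provided each share arrives after its gradient has been computed. The discount is the result of this redistribution.

\section{Preliminaries}
\textbf{Notation:} The sample $S$, the initial point $w_0$, the indices $i_k$ and the noises $\xi_k$ are independent. The law of $w_0$ is arbitrary. All functions are measurable, and $x_+=\max(x,0)$.

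\subsection{Stability and generalization}
Write $w_N^S$ for the output on $S$. The algorithm is \emph{$\epsilon$-uniformly stable} if $|\E\ell(w_N^S;z)-\E\ell(w_N^{S'};z)|\le\epsilon$ for all $z$ and all fixed $S,S'$ differing in one entry. As in \citet{hrs}, this implies $|\E\,\err(w_N)|\le\epsilon$. Indeed, let $S^i$ be $S$ with $z_i$ replaced by an independent copy. Exchanging $z_i$ with that copy gives
\[
\E\,\err(w_N)=\frac1n\sum_{i=1}^n\E\big[\ell(w_N^{S^i};z_i)-\ell(w_N^S;z_i)\big].
\]

\subsection{PAC-Bayesian theory}
Let $\gamma$ be a distribution on $\R^d$ that does not depend on $S$. Our tail assumption, for some $s>0$, is
\begin{equation}\label{sg}
\E_{(S,w)\sim\cD^n\times\gamma}\;e^{\tau\Delta_S(w)}\le e^{\tau^2s^2/2n}\qquad\text{for all }\tau>0 .
\end{equation}
By independence of the $z_i$, it holds whenever $\ell(w;z)-\E_z\ell(w;z)$ is $s$-sub-Gaussian in $z$ for each $w$. We use it through a standard moment bound in the style of \citet{mca}.

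\begin{lemma}\label{moment}
Let $\phi_S=\frac{3n}{8s^2}(\Delta_S)_+^2$. Under \eqref{sg}, $\int e^{\phi_S}d\gamma\le4/\delta$ with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
Under $\cD^n\times\gamma$, Chernoff's bound gives $\Pr(\phi_S(w)>r)\le e^{-4r/3}$. Hence $\E e^{\phi_S(w)}\le1+\int_0^\infty e^{r}e^{-4r/3}dr=4$. Apply Markov's inequality in $S$.
\end{proof}

\subsection{Gaussian shifts}
The density of $\cN(m,vI_d)$ relative to $\cN(0,vI_d)$ is
$\rho_{m,v}(y)=\exp\big(\langle m,y\rangle/v-\|m\|^2/2v\big)$.
For $\zeta\sim\cN(0,vI_d)$ and $h\ge0$, completing the square gives
\begin{align}
\E[\rho_{a,v}(\zeta)\,\rho_{b,v}(\zeta)]&=e^{\langle a,b\rangle/v},\label{inner}\\
\E[\rho_{m,v}(\zeta)\,h(\zeta-m)]&=\E\,h(\zeta).\label{shift}
\end{align}

\section{Stability of Discrete-Time SGLD}
We first compute a Gaussian integral, and then apply it along a path between two neighboring samples.

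\subsection{Estimating a Single Step}
\begin{lemma}\label{gauss}
Let $G_m$ be the density of $\cN(m,vI_d)$, and let $M\subset\R^d$ be a finite set of diameter at most $\sqrt{xv}$. For $a,b\in M$ and any mixture $q$ of $\{G_m:m\in M\}$,
\[
\int\frac{(G_a-G_b)^2}{q}\le\Big(1+\frac x4\Big)xe^x .
\]
The right side is at most $2x$ when $x\le1/2$.
\end{lemma}
\begin{proof}
Since $1/q$ is convex in $q$, it suffices to take $q=G_m$ with $m\in M$. Translate and rescale so that $m=0$ and $v=1$. Then $\|a\|^2,\|b\|^2,\|a-b\|^2\le x$. By \eqref{inner}, the integral equals
\begin{align*}
e^{\|a\|^2}+e^{\|b\|^2}-2e^{\langle a,b\rangle}
&=\big(e^{\|a\|^2/2}-e^{\|b\|^2/2}\big)^2+2e^{(\|a\|^2+\|b\|^2)/2}\big(1-e^{-\|a-b\|^2/2}\big)\\
&\le\Big(\frac x2e^{x/2}\Big)^2+xe^x .
\end{align*}
The last claim follows from $\frac98\sqrt e<2$.
\end{proof}

\subsection{Stability of SGLD - All Step Sizes at Once}
\begin{theorem}\label{stab}
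Suppose $|\ell|\le C$ and $\|\nabla f(w;z)-\nabla f(w;z')\|\le L$ for all $w,z,z'$. Let $K\subseteq\{1,\dots,N\}$ contain every $k$ with $\beta\eta_kL^2>1$. Then \eqref{sgld} is $\epsilon$-uniformly stable, and hence $|\E\,\err(w_N)|\le\epsilon$, with
\[
\epsilon=\frac{2C|K|}{n}+\frac{CL}{n}\Big(\beta\sum_{k\notin K}\eta_k\Big)^{1/2}.
\]
\end{theorem}
\begin{proof}
Fix $w_0$ and samples $S,S'$ differing in one entry. Let $q_k^0$ and $q_k^1$ be their transition densities at step $k$. Given $w_{k-1}$, each is an average of $n$ Gaussians of variance $2\eta_k/\beta$, and all the means lie within $\eta_kL$ of one another. Only one component differs, so $q_k^1-q_k^0=(G_a-G_b)/n$ for two of these means $a,b$.

For $\theta\in[0,1]$, consider the Markov chain with transitions $q_k^\theta=(1-\theta)q_k^0+\theta q_k^1$. Its trajectory has density $p^\theta=\prod_kq_k^\theta(w_k\mid w_{k-1})$; write $\E_\theta$ for the corresponding expectation. By the product rule,
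\[
\partial_\theta p^\theta=p^\theta\sum_{k=1}^NX_k,\qquad
X_k=\frac{q_k^1-q_k^0}{q_k^\theta}(w_k\mid w_{k-1}).
\]
Given $w_1,\dots,w_{k-1}$, the mean of $X_k$ is $\frac1n\int(G_a-G_b)=0$ and the mean of $|X_k|$ is $\frac1n\int|G_a-G_b|\le2/n$. For $k\notin K$, Lemma~\ref{gauss} with $x=\beta\eta_kL^2/2$ gives
\[
\E_\theta[X_k^2\mid w_1,\dots,w_{k-1}]=\frac1{n^2}\int\frac{(G_a-G_b)^2}{q_k^\theta}\le\frac{\beta\eta_kL^2}{n^2}.
\]
Square-integrable martingale differences are orthogonal. Integrating in $\theta$ and using Tonelli's theorem, we obtain
\begin{align*}
\int|p^1-p^0|\le\int_0^1\E_\theta\Big|\sum_kX_k\Big|\,d\theta
&\le\int_0^1\bigg[\sum_{k\in K}\E_\theta|X_k|+\Big(\sum_{k\notin K}\E_\theta X_k^2\Big)^{1/2}\bigg]d\theta\\
&\le\frac{2|K|}n+\frac Ln\Big(\beta\sum_{k\notin K}\eta_k\Big)^{1/2}.
\end{align*}
The expectations of $\ell(w_N;z)$ under $p^0$ and $p^1$ differ by at most $C\int|p^1-p^0|$. Average over $w_0$.
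\end{proof}

Taking $K=\{1,\dots,k_0\}$ gives Theorem 8 of \citet{mou}, with the threshold $\ln2$ for the later steps relaxed to $1$. Any other fixed threshold changes only the constant, by Lemma~\ref{gauss}. This covers Theorem~\ref{inf1}, where gradient differences are bounded by $2L$.

The proof also gives their full-gradient result, Theorem 5. There $q_k^0$ and $q_k^1$ are single Gaussians whose means differ by at most $\eta_kL/n$. If $\beta T_NL^2\le n^2$, Lemma~\ref{gauss} yields $\E_\theta X_k^2\le\beta\eta_kL^2/n^2$ for every $k$. Otherwise we use $\int|p^1-p^0|\le2$. In both cases the stability is at most $2CL\sqrt{\beta T_N}/n$.

\section{PAC-Bayesian Theory for Discrete-Time SGLD}\label{sec:pac}
Let $R(w)=\frac\lambda2\|w\|^2$ with $\lambda\ge0$. As in Section 5.2 of \citet{mou}, we assume $\lambda\eta_k\le1/2$ for all $k$. Here $g_k$ may be any function of $S$, of $w_0,\dots,w_{k-1}$, and of auxiliary randomness $U$ (such as the indices) independent of $S$, $w_0$ and the noises. The prior $\gamma$ is the law that $w_N$ would have if every $g_k$ were zero. Define
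\[
c_k=\prod_{j=k+1}^N(1-\lambda\eta_j),\qquad t_k=\sum_{j=1}^kc_j^2\eta_j,\qquad 0\le k\le N .
\]

\subsection{Redistributing the Noise}
\begin{lemma}\label{delay}
For fixed $S$ and every $\phi:\R^d\to[0,\infty)$,
\[
\E\,\phi(w_N)\le\log\int e^\phi d\gamma+\frac{3\beta}8\sum_{k=1}^N\Big(\frac{t_k}{t_N}\Big)^{1/3}\eta_k\,\E\|g_k\|^2 .
\]
\end{lemma}
\begin{proof}
Assume the right side is finite. Let $B$ be a Brownian motion with $B_t\sim\cN(0,\frac{2t}\beta I_d)$, independent of $(w_0,U)$. Let $\cF_t$ be generated by $w_0$, $U$ and $(B_r)_{r\le t}$. We may realize the noises by $c_k\sqrt{2\eta_k/\beta}\,\xi_k=B_{t_k}-B_{t_{k-1}}$. Unrolling \eqref{sgld} gives
\[
w_N=c_0w_0+B_{t_N}-\sum_{k=1}^Nm_k,\qquad m_k=c_k\eta_kg_k .
\]
Here $m_k$ is $\cF_{t_{k-1}}$-measurable, and $c_0w_0+B_{t_N}$ has law $\gamma$.

Now cut the same Brownian path at the later times $u_k=t_k^{2/3}t_N^{1/3}\ge t_k$. Since $u_0=0$ and $u_N=t_N$,
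\[
w_N=c_0w_0+\sum_{k=1}^N(\zeta_k-m_k),\qquad \zeta_k=B_{u_k}-B_{u_{k-1}}\sim\cN(0,v_kI_d).
\]
Concavity of $t^{2/3}$ bounds the new variances from below:
\begin{equation}\label{var}
v_k=\frac2\beta(u_k-u_{k-1})\ge\frac4{3\beta}\Big(\frac{t_N}{t_k}\Big)^{1/3}c_k^2\eta_k .
\end{equation}

The increment $\zeta_k$ is independent of $\cF_{u_{k-1}}$, while $m_1,\dots,m_k$ and $\zeta_1,\dots,\zeta_{k-1}$ are $\cF_{u_{k-1}}$-measurable. Put $Z=\prod_k\rho_{m_k,v_k}(\zeta_k)$. In $\E[Ze^{\phi(w_N)}]$, apply \eqref{shift} conditionally on $\cF_{u_{k-1}}$, for $k=N,\dots,1$ in turn. Each application removes one factor of $Z$ and replaces $\zeta_k-m_k$ by an independent $\cN(0,v_kI_d)$ vector. Thus $\E[Ze^{\phi(w_N)}]=\int e^\phi d\gamma$. By Jensen's inequality and $\E\langle m_k,\zeta_k\rangle=0$,
\[
\log\int e^\phi d\gamma\ge\E\,\phi(w_N)+\E\log Z=\E\,\phi(w_N)-\sum_{k=1}^N\frac{c_k^2\eta_k^2\,\E\|g_k\|^2}{2v_k}.
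\]
Substitute \eqref{var}.
\end{proof}

\subsection{Estimating the Discount}
\begin{theorem}\label{pac}
In the setting of this section, assume \eqref{sg}. With probability at least $1-\delta$ over $S$,
\[
\err(w_N)\le s\Bigg(\frac\beta n\sum_{k=1}^N\eta_ke^{-R_{k,N}}\,\E\big[\|g_k\|^2\mid S\big]+\frac{8\log(4/\delta)}{3n}\Bigg)^{1/2},
\]
where $R_{k,N}=\sum_{j=k+1}^N\eta_j\max\big\{\frac\lambda2,\frac1{3T_j}\big\}$.
\end{theorem}
\begin{proof}
The $c_j$ are nondecreasing, so $t_j\le c_j^2T_j$. Also $c_i^2-c_{i-1}^2=c_i^2\lambda\eta_i(2-\lambda\eta_i)\ge\frac32\lambda c_i^2\eta_i$, and summing over $i\le j$ gives $c_j^2\ge\frac32\lambda t_j$. Therefore, for $k\ge1$,
\[
\frac{t_k}{t_N}=\prod_{j>k}\Big(1-\frac{c_j^2\eta_j}{t_j}\Big)\le\exp\Big(-\sum_{j>k}\frac{c_j^2\eta_j}{t_j}\Big)\le e^{-3R_{k,N}}.
\]
On the event of Lemma~\ref{moment}, Jensen's inequality and Lemma~\ref{delay} now give
\[
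\frac{3n}{8s^2}\,\err(w_N)_+^2\le\E[\phi_S(w_N)\mid S]\le\log\frac4\delta+\frac{3\beta}8\sum_{k=1}^N\eta_ke^{-R_{k,N}}\,\E\big[\|g_k\|^2\mid S\big].\qedhere
\]
\end{proof}

For $w_0\sim\cN(0,\sigma_0^2I_d)$, the prior is $\cN(0,\sigma_N^2I_d)$ with $\sigma_k^2=(1-\lambda\eta_k)^2\sigma_{k-1}^2+2\eta_k/\beta$. This is the prior defined by the evolution equation of \citet{mou}. The exponents in their Theorem 10 have the form $\sum_{j>k}r_j\eta_j$, and in each case $r_j\le\max\{\lambda/2,1/(3T_j)\}$:
\begin{itemize}
\item For $\lambda=0$, the rate is $r_j=1/(2\beta\sigma_0^2+4T_j)$.
\item For $0<\lambda\le1/(\beta\sigma_0^2)$, it is $\lambda/2$.
\item For $\lambda>1/(\beta\sigma_0^2)$, it is either $\lambda/4$ or $3/(8\beta\sigma_0^2)<3\lambda/8$.
\end{itemize}
So Theorem~\ref{pac} covers all three cases, with the same constant in front of the gradient sum. It needs no Lipschitz assumption and has no $\log\log(NL)$ term. If \eqref{sg} holds for the prior of every iterate, replacing $\delta$ by $\delta/N$ makes the bounds for all iterates hold simultaneously.

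\section{Conclusion}
Both bounds of \citet{mou} come down to identities for shifted Gaussians. Identity \eqref{inner} controls the effect of one example on one step, and orthogonality adds these effects over time. Identity \eqref{shift} removes the gradients from the final iterate, and pairing them with later noise produces the discount. Neither argument needs to follow the marginal density of the iterates.

\appendix
\section{Appendix: Why the Corrections Are Needed}\label{app}
These examples concern the July 2017 statements of \citet{mou} and are not used in our proofs. In all of them $d=N=1$, $R=0$ and $w_0\sim\cN(0,1)$. We write $\bar z$ for the sample mean.

\subsection{The factor $C$ in Theorem 8}
Let $z$ be uniform on $\{\pm1\}$, $f(w;z)=wz$ and $\ell(w;z)=Cz\,\mathrm{sign}(w)$. Take $k_0=1$ and any admissible step size. By symmetry, $\E[\mathrm{sign}(w_1)\mid S]=-\kappa\bar z$ for some $\kappa>0$ independent of $C$. Hence $\E\,\err(w_1)=C\kappa/n$. For large $C$ this exceeds the printed bound $2/n$.

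\subsection{The confidence term in Theorem 10}
Let $f=0$ and $\ell(w;z)=z\sim\cN(0,s^2)$. Then $\err(w_1)\sim\cN(0,s^2/n)$. As $\delta\to0$, its $(1-\delta)$-quantile is asymptotic to $s\sqrt{2\log(1/\delta)/n}$. The coefficient of $\log(1/\delta)$ must therefore be at least $2$. The printed coefficient is $1$, and ours is $8/3$.

\subsection{The sub-Gaussian hypothesis in Theorem 10}
The printed hypothesis is that $\ell(w;z)$ is sub-Gaussian under $\gamma\times\cD$. The proof of their Theorem 4 uses it only to deduce \eqref{sg}, with $\sqrt2s$ in place of $s$, by factorizing an expectation over the $n$ examples. That step fails because the factors share the same random $w$.

The conclusion can fail too. Let $z$ be uniform on $\{\pm1\}$, $f(w;z)=\ell(w;z)=wz$, $\eta_1=H$ and $\beta=2H$. Then $\gamma=\cN(0,2)$, and $\ell$ has law $\cN(0,2)$ under $\gamma\times\cD$. So the printed hypothesis holds with $s=\sqrt2$. On the other hand $\err(w_1)=H\bar z^2$, which equals $H$ with probability $2^{1-n}$. Take $\delta=2^{-n}$ and let $H\to\infty$ with $n$ fixed. The printed bound is $(2/\sqrt n+o(1))H$. Since $n$ is arbitrary, it fails even when multiplied by any absolute constant.

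\end{document}
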